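# The Sample Cost of Approximate Moment Matching in Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how much data divergence minimization under relaxed moment constraints needs in order to compete with the best estimator. We allow any compact convex model with bounded densities and any continuous seminorm as the loss. We prove that $k$ rounds of moment matching, each with about $n^{1+1/k}$ observations, attain the minimax risk for $n$ observations. This holds for every choice of divergence, up to factors polynomial in $k$ and in the logarithms of $n$ and of the density bound. Moreover, the exponent $1+1/k$ is optimal for guarantees that rest only on the moments being accurate to the stated tolerance, even with arbitrary Banach space features. In this sense one round can square the sample size, while logarithmically many rounds are nearly minimax. The features come from a convex program of exponential size, and we make no claim of computational efficiency.

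## 1 Introduction

It is common practice to fit a distribution by matching some empirical moments approximately and letting a divergence decide among the remaining candidates. This raises the question of how much statistical accuracy is given up by doing so.

Altun and Smola [1], building on Dudík et al. [8], showed that many inference methods are convex duals of the regularized inverse problem

$$\underset{x}{\text{minimize}}\; f(x)\quad\text{subject to}\quad \|\mathbf E_x[\psi]-\tilde\psi\|_{\mathcal B}\le\epsilon. \tag{1}$$

Here $\psi$ is a feature map into a Banach space $\mathcal B$, $\tilde\psi$ is its mean over $m$ observations, and $\epsilon$ is of order $1/\sqrt m$. Their bounds take the features as given. We ask whether, given a model and a loss, the features can be chosen so that (1) does as well as any estimator. Positive answers are known in special cases.

- For a single linear functional over a convex model, one well chosen feature is optimal up to a constant [12, 17]. This goes back to Donoho and Liu [7] and Donoho [6].
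- For total variation loss, the minimum distance estimator of Yatracos [22] attains a rate governed by metric entropy, which is optimal for many classes.
- For Gaussian linear inverse problems, the polyhedral estimates of Juditsky and Nemirovski [13] are nearly optimal when the signal set and the dual ball of the loss are spectratopes, and in certain diagonal problems.

We answer the question for all compact convex models with bounded densities and all continuous seminorm losses. The answer depends on how often the features may be revised. Suppose that we solve (1), choose further features by looking at the solution, measure them on a new batch, and solve again, $k$ times in all. Let $R_n$ be the minimax risk with $n$ observations. We show that batches of size

$$m\approx n^{1+1/k}$$

give error $O((k+\log n)R_n)$, where $\approx$ hides a factor $k^3$ and logarithms (Theorem 5 and Corollary 11). The bound involves neither the dimension of the model nor the size of the domain. It holds for every feasible point of the constraints, hence for all divergences $f$ at once.

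We also show that the exponent cannot be improved for any $k$, as long as the guarantee uses only the fact that the observed moments lie within the tolerance (Theorem 12). This is the way concentration enters the analyses in [1, 8]. For such guarantees the one-shot problem (1) has a quadratic worst-case cost. When the density bound is polynomial in $n$, order $\log n/\log\log n$ rounds are necessary and sufficient to make the cost polylogarithmic.

The proof treats the features of all rounds as the variables of a single convex program. Its dual variable is a joint distribution of the truth and the successive solutions. We compress these solutions into a statistic, charging geometrically more for information from later rounds. Given this statistic, a small amount of further information can move the posterior mean only slightly. Convexity of the model then bounds the remaining uncertainty by the minimax risk.

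**Related work** The closest results are those of Juditsky and Nemirovski [12, 13] and of Polyanskiy and Wu [17], who design features by duality in a single round. Shrotriya and Neykov [19] find the $L_2$ minimax rate of bounded convex density classes using local packings. Compton and Li [4] obtain Hellinger guarantees for minimum distance estimators under VC conditions. Alternating between fitting and choosing features is the feature induction of Della Pietra et al. [5].

Our rounds resemble batches of statistical queries with variance-dependent tolerance [10], except that a batch is charged for its statistical cost and not for its number of queries. A separation between adaptive and nonadaptive queries appears in [14]. Our lower bound is in that spirit, and it uses a prefix search as in [15].

Several tools are borrowed. Bounding selection bias by mutual information follows Russo and Zou [18]. The passage from sets to Hellinger distance is a reverse data processing inequality as in Pensia et al. [16]. Our compression is a multilevel form of the information bottleneck [21], and its conclusion is of strong data processing type [2]. Elder [9] observed that concentrated posteriors protect against adaptively chosen queries.

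## 2 Adaptive Inverse Problems and Convex Duality

We begin by defining the estimation problems. Denote by $q$ a probability measure on a domain $\mathcal T$. All densities are taken with respect to $q$. The letters $c,C$ denote positive universal constants.

**Problem 1 (Convex estimation).** *Let $\mathcal K$ be a compact convex subset of a Banach space $\mathcal X$, and let $\|\cdot\|$ be a continuous seminorm on $\mathcal X$. Let $x\mapsto p_x$ be a continuous affine map from $\mathcal K$ to the probability densities in $L_1(q)$, with $p_x\le B$. The goal is to estimate $x$ from independent draws from $p_x$. The minimax risk is*

$$R_n=\inf_{\hat x}\sup_{x\in\mathcal K}\mathbf E_x\|\hat x(t_1,\dots,t_n)-x\|.$$

**Example 2.** *The parameter $x$ may be the density itself, with total variation, Wasserstein or kernel mean loss. It may also be a mixing distribution observed through a known channel, as in deconvolution. On a finite domain the density bound always holds with $B=|\mathcal T|$ and $q$ uniform.*

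For the upper bound we need only one type of constraint. It compares square roots of moments, so that the tolerance for each feature adapts to its size.

**Definition 3 (Feature system).** *A feature system consists of finitely many features $\psi_a:\mathcal T\to[0,1]$ with probability weights $\pi_a$. Its Orlicz norm and its distance are*

$$\|g\|_\pi=\inf\Big\{r>0:\sum_a\pi_ae^{g_a^2/r^2}\le2\Big\},\qquad d(x,x')=\Big\|\sqrt{\mathbf E_x[\psi]}-\sqrt{\mathbf E_{x'}[\psi]}\Big\|_\pi ,$$

*where square roots are taken coordinatewise.*

**Definition 4 (Modulus in $k$ rounds).** *A $k$-round scheme assigns a feature system, with distance $d_j$, to each sequence $x_1,\dots,x_{j-1}\in\mathcal K$, for $1\le j\le k$. A point $x\in\mathcal K$ is consistent with the transcript $(x_1,\dots,x_k)$ if $d_j(x_j,x)\le\epsilon$ for all $j$. The width of the scheme is the supremum of $\|x-x'\|$ over pairs consistent with a common transcript. Denote by $\Omega_k(\epsilon)$ the infimum of the widths.*

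The quantity $\Omega_k$ involves no sampling. Our main result compares it with the statistical risk.

**Theorem 5.** *In Problem 1, let $k,n\ge1$ and $0<\epsilon\le1/3$. If*

$$\epsilon^{-2}\ge Ck^3\log^5(B/\epsilon)\,n^{1+1/k},$$

*then $\Omega_k(\epsilon)\le C(k+\log n)R_n$.*

The proof is completed in Section 4.3. Until then $\mathcal T$ is finite and all random variables take finitely many values. We fix a finite set $F\subset\mathcal K$ and put

$$\tau=(3\epsilon)^{-2}\ge1,\qquad L=\log(3\tau B)>1.$$

Our features will be indicators of sets. For $A\subseteq\mathcal T$ let $P_x(A)=\int_Ap_x\,dq$. For a distribution $\pi$ on subsets of $\mathcal T$ define

$$d_A(y,x)=\Big|\sqrt{P_y(A)}-\sqrt{P_x(A)}\Big|,\qquad v_\pi(y,x)=\log\sum_A\pi_A\,e^{\tau d_A(y,x)^2}\ge0.$$

For a random element $(X,Y)=(X,Y_1,\dots,Y_k)$ of $F^{k+1}$, write $Y_{<j}=(Y_1,\dots,Y_{j-1})$ and set

$$\Gamma=\sum_{j=1}^k\max_{\pi_j}\mathbf E\,v_{\pi_j(Y_{<j})}(Y_j,X). \tag{2}$$

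Here $\pi_j$ ranges over maps from $F^{j-1}$ to distributions on sets. Thus $\Gamma$ measures how well features chosen from the past can separate $Y_j$ from $X$.

**Lemma 6 (Duality of feature design).** *For $\gamma\ge0$, with $z$ ranging over maps $F^k\to\mathcal K$,*

$$\min_{z,\pi_1,\dots,\pi_k}\ \max_{(x,y)\in F^{k+1}}\Big\{\|z(y)-x\|-\gamma\sum_jv_{\pi_j(y_{<j})}(y_j,x)\Big\}=\max_{(X,Y)}\Big\{\min_z\mathbf E\|z(Y)-X\|-\gamma\Gamma\Big\}.$$

**Proof** The variables $(z,\pi_1,\dots,\pi_k)$ range over a compact convex set. The objective is continuous and convex in them, because $v_\pi$ is concave in $\pi$. Replace the maximum over $(x,y)$ by a maximum over distributions, in which the objective is linear. The minimax theorem [20] exchanges the two operations. The inner minimization then separates over $z$ and the $\pi_j$. ■

## 3 Divergences and Information

We use the Hellinger distance, given by $h^2(p,r)=\int(\sqrt p-\sqrt r)^2dq$, and write $h(x,x')$ for $h(p_x,p_{x'})$. The function $(\sqrt a-\sqrt b)^2$ is jointly convex, and

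$$(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{a+b}\le2(\sqrt a-\sqrt b)^2. \tag{3}$$

From now on we fix a dual variable $(X,Y)$ and put $G=\Gamma+1$.

### 3.1 Hellinger Distance and Moment Constraints

We first show that it takes information to separate the conditional means of $Y_j$ and $X$.

**Lemma 7.** *For every $j\le k$ and every random variable $W$ jointly distributed with $(X,Y)$,*

$$\mathbf E\,h^2\big(\mathbf E[Y_j|W],\mathbf E[X|W]\big)\le\frac{8L}{\tau}\big(I(W;X,Y_j\mid Y_{<j})+G\big).$$

**Proof** We claim that for all $y,x\in\mathcal K$,

$$h^2(y,x)\le8L\max_Ad_A(y,x)^2+2/\tau. \tag{4}$$

Let $\ell=\lceil\log_4\tau\rceil\le L$. For $1\le i\le\ell$ consider the set $A$ on which $p_y>0$ and $2^{-i}\le1-\sqrt{p_x/p_y}\le2^{1-i}$. It satisfies $d_A(y,x)^2\ge4^{-i}P_y(A)$. Its contribution to $h^2$ is at most $4^{1-i}P_y(A)\le4d_A(y,x)^2$. Exchanging $x$ and $y$ gives $\ell$ more such sets. Outside these $2\ell$ sets the integrand is at most $4^{-\ell}(p_x+p_y)$. This proves (4).

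Let $A(W)$ attain the maximum in (4) for the two conditional means. In (2), take $\pi_j$ to be the conditional law of $A(W)$ given $Y_{<j}$. Apply the inequality $\mathbf E_\nu[g]\le KL(\nu\|\pi)+\log\mathbf E_\pi[e^g]$, with $\nu$ the conditional law of $A(W)$ given $(X,Y_j,Y_{<j})$. After averaging,

$$\tau\,\mathbf E\,d_{A(W)}(Y_j,X)^2\le I(W;X,Y_j\mid Y_{<j})+\Gamma .$$

Since $d_A^2$ is jointly convex, Jensen's inequality allows us to replace $Y_j$ and $X$ on the left by their means given $W$. Now apply (4). ■

### 3.2 A Strongly Convex Divergence

A Csiszár divergence is homogeneous in its two arguments, so it has no curvature along rays. We need curvature whenever the difference of the arguments changes. A small change of exponent provides it. For densities $p,r\le B$ define

$$D(p,r)=\int\frac{(p-r)^2}{s}\,(\tau s)^{1/L}\,dq,\qquad s=p+r+1/\tau .$$

**Lemma 8.** *The divergence $D$ is jointly convex, and $0\le D\le6h^2\le12$. Moreover, let $(p',r')$ be a random pair of densities bounded by $B$, with conditional mean $(p,r)$ given some random variable. Then*

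$$\mathbf E\,D(p',r')-\mathbf E\,D(p,r)\ge\frac1{2L}\,\mathbf E\int\frac{\big((p'-p)-(r'-r)\big)^2}{p+r+p'+r'+1/\tau}\,dq .$$

**Proof** We have $1\le\tau s\le3\tau B$, so $1\le(\tau s)^{1/L}\le e$. The upper bound follows from (3).

Put $\beta=1-1/L\in(0,1)$ and $u=p-r$. The integrand is $\tau^{1/L}u^2s^{-\beta}$. Its second derivative in the direction $(\dot u,\dot s)$, with $w=u\dot s/s$, is

$$\frac{(\tau s)^{1/L}}{s}\Big(2\dot u^2-4\beta\dot uw+\beta(1+\beta)w^2\Big)\ge\frac1s\cdot\frac{2(1-\beta)}{1+\beta}\,\dot u^2\ge\frac{\dot u^2}{Ls}.$$

The first inequality follows by minimizing over $w$. This proves convexity.

On the segment from $(p,r)$ to $(p',r')$ we have $s\le p+r+p'+r'+1/\tau$. Apply Taylor's formula pointwise on this segment, integrate, and take expectations. The linear term has mean zero. ■

## 4 Bounds on the Dual Problem

We say that $V$ is *drawn from* $W$ if it is generated from $W$ and fresh randomness.

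### 4.1 Compression of the transcript

The next lemma is the central step. Making $Y_1$ stable, in the sense of (6) below, uses information from round 1. By Lemma 7, that information can separate $Y_1$ from $Y_2$ only to a limited extent. Stabilizing their difference therefore uses much less information from round 2, and so on. A single variational problem makes all of these corrections simultaneously.

Fix a point $Y_0\in\mathcal K$ and write $Y_{k+1}=X$. We keep the notation $Y=(Y_1,\dots,Y_k)$.

**Lemma 9 (Stable compression).** *Let $M\ge1$ and $\rho=\max(2,M^{1/k})$, and assume*

$$\tau\ge400\rho ML. \tag{5}$$

*Then there is a random variable $Z$ drawn from $Y$ with the following property. Let $U=\sum_{j=0}^{k+1}\lambda_jY_j$ be a convex combination with all $\lambda_j\ge1/(2k+4)$. For every $V$ drawn from $(U,Z)$,*

$$\mathbf E\,h^2\big(\mathbf E[U|Z,V],\mathbf E[U|Z]\big)\le\frac{400k^3L}{M}\big(I(V;U\mid Z)+G\big). \tag{6}$$

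**Proof** For $Z$ drawn from $Y$, denote by $r_j$ the density of $\mathbf E[Y_j|Z]$, for $0\le j\le k+1$. Put

$$J_j=I(Z;Y\mid Y_{<j}),\qquad \Phi(Z)=\sum_{j=1}^k\rho^j\Big(J_j-M\,\mathbf E\,D(r_{j-1},r_j)\Big).$$

The functional $\Phi$ is bounded below, and it is at most zero for constant $Z$. Choose $Z$ with $\Phi(Z)\le\inf\Phi+1$. In particular $\Phi(Z)\le1$.

*Information from the last round.* The chain rule gives $J_j\le J_{j-1}$. Since $Z$ is drawn from $Y$, we also have $I(Z;X,Y_j\mid Y_{<j})\le J_j$. For $2\le j\le k$, apply the triangle inequality through $r_{k+1}$, followed by Lemma 7:

$$\mathbf E\,D(r_{j-1},r_j)\le6\,\mathbf E\,h^2(r_{j-1},r_j)\le\frac{192L}{\tau}(J_{j-1}+G)\le\frac{J_{j-1}+G}{2\rho M}.$$

For $j=1$ use $D\le12$. Substituting these bounds into $\Phi(Z)\le1$ yields

$$\sum_{j=1}^k\rho^jJ_j\le1+12\rho M+\frac12\sum_{j=1}^{k-1}\rho^j(J_j+G).$$

Hence $\rho^kJ_k\le1+12\rho M+\rho^{k-1}G$. Since $M\le\rho^k$, $\rho\ge2$ and $G\ge1$, we obtain

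$$J_k\le12\rho+G. \tag{7}$$

*Stability of consecutive differences.* Let $V$ be drawn from $(U,Z)$. As $U$ is a function of $(X,Y)$,

$$I:=I(V;U\mid Z)=I(V;X,Y\mid Z).$$

Denote by $r_j'$ the density of $\mathbf E[Y_j|Z,V]$ and put $\delta_j=r_j'-r_j$. Note that $\delta_0=0$. We measure random functions on $\mathcal T$ in the seminorm

$$|g|_\Sigma^2=\mathbf E\int\frac{g^2}{\Sigma+1/\tau}\,dq,\qquad\Sigma=\sum_{j=0}^{k+1}(r_j+r_j').$$

Fix $1\le j\le k$. Draw $V'$ from $(Z,Y_1,\dots,Y_j)$ using the conditional law of $V$ given those variables. Then $(Z,V')$ is drawn from $Y$, so $\Phi(Z,V')\ge\Phi(Z)-1$. Passing from $Z$ to $(Z,V')$ changes the terms of $\Phi$ as follows.

- $J_i$ is unchanged for $i>j$. For $i\le j$ it increases by at most $I(V';Y\mid Z)\le I$.
- No term $\mathbf E\,D(r_{i-1},r_i)$ decreases, by convexity.
- The $j$th such term becomes $\mathbf E\,D(r_{j-1}',r_j')$, since $V'$ and $V$ have the same joint law with $(Z,Y_1,\dots,Y_j)$.

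Because $\sum_{i\le j}\rho^i\le2\rho^j$, it follows that

$$M\big(\mathbf E\,D(r_{j-1}',r_j')-\mathbf E\,D(r_{j-1},r_j)\big)\le2I+1.$$

Lemma 8 now gives

$$|\delta_j-\delta_{j-1}|_\Sigma^2\le\frac{8L}{M}(I+G). \tag{8}$$

We show that (8) also holds for $j=k+1$. The chain rule gives $I(Z,V;X,Y_k\mid Y_{<k})\le J_k+I$. By Lemma 7, (5) and (7),

$$M\,\mathbf E\,h^2(r_k',r_{k+1}')\le\frac{12\rho+2G+I}{50\rho}\le I+G.$$

The same bound holds for $(r_k,r_{k+1})$. By (3), each of $r_{k+1}'-r_k'$ and $r_{k+1}-r_k$ has squared seminorm at most $2(I+G)/M$. The triangle inequality gives (8).

*Stability of the mixture.* Summing (8) in the seminorm gives

$$|\delta_j|_\Sigma^2\le8(k+1)^2L(I+G)/M\qquad\text{for all }j.$$

Let $r=\sum_j\lambda_jr_j$ and $r'=\sum_j\lambda_jr_j'$. The same bound holds for $r'-r$, and

$$\Sigma/(2k+4)\le r+r'\le\Sigma .$$

Where $\Sigma<1/\tau$, we have $(\sqrt{r'}-\sqrt r)^2\le1/\tau$. Elsewhere $r+r'\ge(\Sigma+1/\tau)/(4k+8)$. Therefore, by (3),

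$$\mathbf E\,h^2(r',r)\le(4k+8)\,|r'-r|_\Sigma^2+\frac1\tau\le\frac{400k^3L}{M}(I+G).\qquad■$$

### 4.2 Stability and minimax risk

Next we show that a stable random element cannot be much more spread out than the minimax risk allows.

**Lemma 10.** *Let $L_0=2+\log(2nB)$ and $s=\lceil\log_2(2n)\rceil$. Let $U$ take values in $\mathcal K$, and assume that every $V$ drawn from $(U,Z)$ satisfies*

$$2nL_0\,\mathbf E\,h^2\big(\mathbf E[U|Z,V],\mathbf E[U|Z]\big)\le I(V;U\mid Z)+G. \tag{9}$$

*Then $\mathbf E\|U-\mathbf E[U|Z]\|\le(2s+36+16G)R_n$.*

**Proof** We first record a two-point bound. For $x,x'\in\mathcal K$,

$$\|x-x'\|\le4R_n\big(1+4nh^2(x,x')\big). \tag{10}$$

Indeed, let $x''=x'+\lambda(x-x')$ with $\lambda=1/(1+4nh^2(x,x'))$. By convexity $nh^2(x'',x')\le1/4$. The two $n$-fold product laws are thus within total variation distance $1/2$. Le Cam's two-point inequality gives $R_n\ge\|x''-x'\|/4$, which is (10).

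We now take posterior means repeatedly. Let $U_0=U$ and $\bar U=\mathbf E[U|Z]$. Given $U_i$, draw a sample $S_i$ of size $n$ from $p_{U_i}$ and put

$$U_{i+1}=\mathbf E[U_i\mid Z,S_i]=\mathbf E[U\mid Z,S_i].$$

The second equality follows by induction from the tower property, since $S_i$ is drawn from $(Z,S_{i-1})$ for $i\ge1$. Each $U_i$ lies in $\mathcal K$ by convexity.

For any estimator $\hat x$, Jensen's inequality gives $\mathbf E\|U_{i+1}-\hat x(S_i)\|\le\mathbf E\|U_i-\hat x(S_i)\|$. Taking $\hat x$ arbitrarily close to minimax, we get

$$\mathbf E\|U_i-U_{i+1}\|\le2R_n. \tag{11}$$

Let $e_i=\mathbf E\,h^2(U_i,\bar U)$. We use the inequality $KL(p\|r)\le(2+\log\|p/r\|_\infty)h^2(p,r)$ of [3, Lemma 5], with

$$r=\Big(1-\frac1{2n}\Big)p_{\bar U}+\frac1{2n}.$$

Here $p_{U_i}/r\le2nB$, and convexity gives $\mathbf E\,h^2(p_{U_i},r)\le e_i+1/n$. Since $r$ depends only on $Z$,

$$I(S_i;U\mid Z)\le I(S_i;U_i\mid Z)\le n\,\mathbf E\,KL(p_{U_i}\|r)\le L_0(ne_i+1).$$

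Applying (9) with $V=S_i$ yields $ne_{i+1}\le(ne_i+1+G)/2$. As $e_0\le2$, we obtain $ne_s\le2+G$. By (10), $\mathbf E\|U_s-\bar U\|\le(36+16G)R_n$. Adding the $s$ increments (11) proves the claim. ■

### 4.3 Risk bounds

We can now combine the duality of Section 2 with the two preceding lemmas. If $R_n=0$, then $\mathcal K$ has diameter zero by (10), whose proof is valid on any domain. We may therefore assume $R_n>0$.

**Proof of Theorem 5** Suppose first that $\mathcal T$ is finite. Set $M=2400k^3L^2n$. We have $L\le2\log(B/\epsilon)$ and $\rho\le2M^{1/k}\le CL^2n^{1/k}$. The hypothesis, with a sufficiently large constant, therefore implies (5). It also implies $n\le\tau$, so $L_0\le3L$. Consequently (6) implies (9).

Given any dual variable $(X,Y)$, take $Z$ from Lemma 9. Apply Lemma 10 to

$$U'=\frac1{k+2}\sum_{j=0}^{k+1}Y_j\qquad\text{and}\qquad U''=\frac{X+U'}2 .$$

Since $X=2U''-U'$ and $G=\Gamma+1$,

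$$\mathbf E\|X-\mathbf E[X|Z]\|\le(6s+156+48\Gamma)R_n .$$

The variables $Z$ and $X$ are independent given $Y$. By Jensen's inequality, $z(Y)=\mathbf E[\mathbf E[X|Z]\mid Y]$ satisfies the same error bound. With $\gamma=48R_n$, the dual value in Lemma 6 is thus at most $(6s+156)R_n$. Hence there are $z,\pi_1,\dots,\pi_k$ such that for all $(x,y)\in F^{k+1}$,

$$\|z(y)-x\|\le\Big(6s+156+48\sum_jv_{\pi_j(y_{<j})}(y_j,x)\Big)R_n. \tag{12}$$

By compactness, we can choose $F$ and a measurable rounding map $x\mapsto[x]\in F$ with

$$\|x-[x]\|\le R_n,\qquad\|p_x-p_{[x]}\|_1\le\epsilon^2\log2 .$$

Then $d(x,[x])\le\epsilon$ for every feature system. In round $j$, use the indicators of sets with weights $\pi_j([x_1],\dots,[x_{j-1}])$.

If $x$ is consistent with the transcript, then $d_j([x_j],[x])\le3\epsilon=\tau^{-1/2}$. At the rounded points, each term $v$ in (12) is therefore at most $\log2$. All consistent points lie within $(6s+157+48k)R_n$ of $z([x_1],\dots,[x_k])$. This proves the theorem for finite $\mathcal T$.

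For general $\mathcal T$, the set of densities is compact in $L_1(q)$. For every $\zeta>0$ there is a finite partition such that averaging over its cells changes each $p_x$ by at most $\zeta$ in $L_1(q)$. The averaged densities are still bounded by $B$.

Let $\Delta$ be the diameter of $\mathcal K$ in the loss. We may restrict to estimators with loss at most $3\Delta$, since any estimate further than $2\Delta$ from a fixed point of $\mathcal K$ can be replaced by that point. Resampling from $q$ within the observed cells shows that the finite model has minimax risk at most $R_n+3\Delta n\zeta$. Its features are also features on $\mathcal T$. Apply the finite case and let $\zeta\to0$. ■

## 5 Algorithm and Number of Rounds

We now turn a scheme into a sequence of problems of the form (1). Given a feature system with positive weights and its empirical mean $\tilde\psi$, define $\|\cdot\|_{\mathcal B}$ as the norm whose ball of radius $\epsilon$ is

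$$\Big\{u:\ \sum_a\pi_a\exp\Big(\frac{u_a^2}{2\epsilon^2(2\tilde\psi_a+|u_a|)}\Big)\le2\Big\}, \tag{13}$$

with $0/0=0$. This set is a symmetric convex body, because $u^2/(b+|u|)$ is even and convex in $u$ for $b\ge0$.

---

**Algorithm 1** Divergence minimization in $k$ rounds

1. **input:** a scheme, a lower semicontinuous convex divergence $f$, a tolerance $\epsilon$, and $k$ independent batches of size $m$.
2. **for** $j=1,\dots,k$ **do**
   - Obtain the features $\psi^j$ and their weights from $x_1,\dots,x_{j-1}$.
   - Compute $\tilde\psi^j$ on batch $j$, and form the norm $\mathcal B_j$ by (13).
   - Let $x_j$ minimize $f$ over $\mathcal K$ subject to $\|\mathbf E_x[\psi^i]-\tilde\psi^i\|_{\mathcal B_i}\le\epsilon$ for all $i\le j$. If no point is feasible, choose any $x_j\in\mathcal K$.
3. **output:** $x_k$.

---

Each step is an instance of (1), with the maximum of the norms $\mathcal B_i$. Under the constraint qualification of [1], it has the norm-penalized dual described there.

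**Corollary 11.** *In Problem 1, let $0<\delta<1$ and $\epsilon=\sqrt{2\log_2(3k/\delta)/m}$. Assume*

$$m\ge Ck^3\log^5(2mB)\log(2k/\delta)\,n^{1+1/k}.$$

*Then there is a scheme such that, for every $f$ and every true parameter $x\in\mathcal K$, Algorithm 1 satisfies*

$$\|x_k-x\|\le C(k+\log n)R_n$$

*with probability at least $1-\delta$. The same holds if each $x_j$ is an arbitrary feasible point chosen from the first $j$ batches.*

**Proof** Condition on the earlier batches and put $g_a=\sqrt{\tilde\psi_a}-\sqrt{\mathbf E_x[\psi_a]}$. Hoeffding's relative entropy bound [11, Theorem 1], together with $KL\ge h^2$, gives $\Pr(|g_a|>u)\le2e^{-mu^2}$. Hence $\mathbf E\,e^{mg_a^2/2}\le3$.

By Markov's inequality, $\sum_a\pi_ae^{mg_a^2/2}\le3k/\delta$ in all rounds, with probability at least $1-\delta$. Jensen's inequality with exponent $1/\log_2(3k/\delta)$ then gives $\|g\|_\pi\le\epsilon$.

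For $a,b\ge0$ we have $a+b\le2b+|a-b|\le3(a+b)$. By (3),

$$\tfrac13(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{2b+|a-b|}\le2(\sqrt a-\sqrt b)^2.$$

The upper bound shows that $x$ satisfies all the constraints. The lower bound shows that any two points satisfying constraint $j$ are within $2\sqrt6\,\epsilon\le5\epsilon$ in $d_j$. Both $x$ and $x_k$ are therefore consistent with the transcript at tolerance $5\epsilon$. Apply Theorem 5 at that tolerance. ■

We next show that the exponent is optimal. To cover arbitrary Banach space features as well, denote their root mean square sampling error by

$$\sigma_m(\psi,p)=\big(\mathbf E_p\|\tilde\psi-\mathbf E_p[\psi]\|_{\mathcal B}^2\big)^{1/2}.$$

**Theorem 12.** *Let $k\ge1$, $0<\eta\le1/4$ and $n\ge192\cdot8^k\eta^{-3}$. Put $m_0=c\,\eta^5k^{-2}n^{1+1/k}$. There is an instance of Problem 1 on a finite domain, with $1/2\le p_x\le3/2$ and $R_n\le4\eta$, such that:*

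*a) $\Omega_k(\epsilon)\ge1$ whenever $\epsilon^{-2}\le m_0$.*

*b) Let $n\le m\le m_0$, and allow the feature map $\psi^j$ of round $j$ to take values in any Banach space. Every such $k$-round scheme has a transcript and two points $x,x'$ with $\|x-x'\|=1$ and*

$$\|\mathbf E_{x_j}[\psi^j]-\mathbf E_z[\psi^j]\|_{\mathcal B_j}\le\inf_{y\in\mathcal K}\sigma_m(\psi^j,p_y)\qquad\text{for } z\in\{x,x'\},\ j\le k.$$

**Proof** For $1\le j\le k+1$ put

$$\theta=\Big(\frac{192k}{n\eta^3}\Big)^{1/(2k)}\le\frac12,\qquad\alpha_j=\frac{\theta^{j-1}}4,\qquad H_j=\frac{n\alpha_j^2\eta^2}4,\qquad N_j=\lceil e^{H_j}\rceil .$$

Then $n\ge H_1\ge\dots\ge H_{k+1}=3k/\eta$.

*The model.* Take a rooted tree of depth $k+1$ in which each node at depth $j-1$ has $N_j$ children. Let $q$ be the law of independent uniform signs $\chi_u$, one for each node $u$ other than the root. Let $\mathcal K$ be the simplex on the leaves, with $\ell_\infty$ loss. Denote by $x(u)$ the mass below $u$ and by $|u|$ its depth. Define

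$$p_x=1+\sum_u\alpha_{|u|}\,x(u)\,\chi_u .$$

Since $\sum_j\alpha_j\le1/2$, these densities lie in $[1/2,3/2]$.

*The minimax risk.* Let $\hat x(u)$ be the empirical mean of $\chi_u/\alpha_{|u|}$ over $n$ observations. It is unbiased for $x(u)$. Keep the root, and keep any other node if its parent is kept and $\hat x(u)\ge2\eta$. Output $\hat x(u)$, clipped to $[0,1]$, on the kept leaves and zero on the others.

Each level has at most $1/\eta$ nodes of mass at least $\eta$. By Hoeffding's inequality, all children of such nodes are estimated to within $\eta$, except with probability at most

$$\sum_j\frac{2N_j}{\eta}e^{-2H_j}\le\frac{8k}{\eta}e^{-3k/\eta}\le\eta .$$

When these estimates are accurate, induction on depth shows that every kept node has mass at least $\eta$. The first discarded node on any path has mass less than $3\eta$. The error is then at most $3\eta$, so $R_n\le4\eta$.

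*A random node is hard to see.* Let $u$ be uniform on $N_j$ distinct nodes, and let the features be fixed.

In case a), put $m=\epsilon^{-2}$. For $g\in L_2(q)$ define the seminorm

$$\mathcal N(g)=\sqrt m\,\big\|\big(\langle\psi_a,g\rangle/\|\psi_a\|_2\big)_a\big\|_\pi ,$$

omitting features that vanish identically. Since $\mathbf E_x[\psi_a]\ge\|\psi_a\|_2^2/2$, we have $d(x,x')\le\epsilon\,\mathcal N(p_x-p_{x'})$.

The numbers $b_{a,u}=\langle\psi_a,\chi_u\rangle^2/\|\psi_a\|_2^2$ sum over $u$ to at most one, by Bessel's inequality. By convexity of the exponential, $T_u=\sum_a\pi_ae^{H_jb_{a,u}}$ has mean at most $1+e^{H_j}/N_j\le2$. Jensen's inequality gives

$$\mathcal N(\chi_u)^2\le(m/H_j)\max(1,\log_2T_u)\le(m/H_j)T_u.$$

Hence $\mathbf E\,\mathcal N(\chi_u)\le\sqrt{2m/H_j}$.

In case b), put $\mathcal N(g)=2\|\mathbf E_q[g\psi]\|_{\mathcal B}/\sigma_m(\psi,q)$. If the denominator vanishes, then $\psi$ is constant and we take $\mathcal N=0$. Every distribution in the model is an equal mixture of $q$ and another distribution. Generate each observation by choosing between independent draws from the two components, and condition on the draws from $q$. Jensen's inequality gives $\sigma_m(\psi,q)\le2\sigma_m(\psi,p_y)$.

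Now draw $m$ observations from the density $1+a\chi_u$, where $a=\sqrt{H_j/m}\le1$. The likelihood ratio of the mixture over $u$, relative to $q^{\otimes m}$, has second moment at most $1+(1+a^2)^m/N_j\le2$. By Jensen and Cauchy–Schwarz,

$$a\,\mathbf E_u\|\mathbf E_q[\chi_u\psi]\|_{\mathcal B}\le\mathbf E_{\rm mixture}\|\tilde\psi-\mathbf E_q[\psi]\|_{\mathcal B}\le\sqrt2\,\sigma_m(\psi,q).$$

In both cases, therefore, $\mathcal N(p_z-p_{x_j})\le1$ implies the required constraint, and

$$\mathbf E\,\mathcal N(\chi_u)\le2\sqrt{2m/H_j}. \tag{14}$$

*The transcript.* Identify each leaf with its sequence of child indices and with its point mass. Draw $w_j$ uniformly from $\{1,\dots,N_j\}$, independently for $j\le k$. Set

$$x_j=(w_1,\dots,w_j,1,\dots,1),\qquad x=(w_1,\dots,w_k,1),\qquad x'=(w_1,\dots,w_k,2).$$

The seminorm $\mathcal N_j$ of round $j$ depends only on $w_1,\dots,w_{j-1}$. For $z\in\{x,x'\}$,

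$$p_z-p_{x_j}=\sum_{i>j}\alpha_i(\chi_{u_i}-\chi_{u_i'}),$$

where $u_i$ and $u_i'$ are the ancestors of $z$ and $x_j$ at depth $i$. Given all indices other than $w_j$, each of these nodes is uniform on $N_j$ distinct nodes. By (14) and $\sum_{i>j}\alpha_i\le2\theta\alpha_j$,

$$\mathbf E\,\mathcal N_j(p_z-p_{x_j})\le8\theta\alpha_j\sqrt{2m/H_j}\le\frac{23\,\theta}{\eta}\sqrt{\frac mn}.$$

If $m\le\eta^2n/(46k\theta)^2$, the sum over the $2k$ pairs $(j,z)$ has mean at most one. Some realization then satisfies all the constraints. Finally, $\theta^{-2}\ge\eta^3n^{1/k}/384$, so $m\le m_0$ suffices. ■

In this example, a procedure that is told the moments $\mathbf E_{x_j}[\psi^j]$ cannot determine whether the truth is $x$ or $x'$. The lower bound thus covers every divergence and every way of processing the reported moments. It does not cover analyses that use more about the sampling error than its being within tolerance.

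**Corollary 13.** *Consider Problem 1 with $B$ at most polynomial in $n$. With $k=\lceil\log n/\log\log n\rceil$ rounds, every such problem satisfies $\Omega_k(\epsilon)\le\operatorname{polylog}(n)R_n$ at a tolerance with $\epsilon^{-2}\le n\operatorname{polylog}(n)$. No choice $k=o(\log n/\log\log n)$ has this property.*

**Proof** For the first claim use Theorem 5 and $n^{1/k}\le\log n$. For the second, apply Theorem 12 with $\eta$ a sufficiently small inverse power of $\log n$. Then $m_0/n$ exceeds every fixed power of $\log n$. ■

## 6 Conclusion

Convex duality allowed us to compare approximate moment matching with all other estimators. For compact convex models with bounded densities, $k$ rounds turn a sample size of $n$ into $n^{1+1/k}$, up to logarithms and powers of $k$. No guarantee based on the tolerance alone has a better exponent. At this level of precision, the features and the number of revisions determine the worst-case performance, and any divergence may be used.

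We have not optimized the logarithmic factors, in particular the power of $\log B$, which matters on exponentially large domains. Moreover, the program in Lemma 6 is too large to solve in general. It remains open for which models a greedy choice of features, such as the one considered in [1], achieves the same number of rounds.
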